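# Pay-Per-Click Adwords under Random Permutations: Near-Optimal Allocation with Small Budgets and Rare Clicks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the online allocation of search queries to budgeted bidders who pay only when their ads are clicked. For queries in random order, a competitive ratio of $1-\epsilon$ is known when budgets are large compared with the price of a click. When a few clicks can exhaust a budget, the linear program behind those results no longer describes the problem, and the known guarantees are constants below 1.

We obtain a ratio of $1-\epsilon$ even if one click can exhaust a budget. With $n$ bidders and $m$ queries, we require that the *expected* cost of an impression be at most a $c\epsilon^8/\ln(nm/\epsilon)$ fraction of the budget, for a constant $c>0$. The algorithm knows $m$, sees the click probabilities of each query when it arrives, and observes the independent clicks immediately. The benchmark is the best adaptive policy that knows the whole query sequence, serves it in order, and cannot foresee clicks.

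Our algorithm is a polynomial-time reduction from the online problem to the offline one. Solving the offline problem exactly may take exponential time, and we show that no polynomial-time algorithm achieves ratios arbitrarily close to 1 unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Keywords:** Online, Adwords, Pay-Per-Click, Stochastic Rewards, Learning, Random Permutation

## 1. INTRODUCTION

Devanur and Hayes [7] showed that a search engine facing randomly ordered queries can earn nearly the offline optimum, even if no two queries are alike. It suffices to learn one multiplier per bidder from a short prefix. Their bidders pay per impression. They asked whether a similar result holds for richer models, such as pay-per-click, multiple slots and second prices, and for other objectives, such as fairness.

If budgets pay for many clicks, then spending concentrates, and one can replace each bid by its expectation. A small advertiser poses a different problem. Its budget may last for thousands of impressions and still pay for only one or two clicks. Its spending never concentrates, and a good policy has to keep reacting to which bidders have been clicked. The optimum is now given by a dynamic program with exponentially many states, and it is not clear what a prefix of the queries can teach us about it.

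We consider the following problem.

> There are $n$ bidders with known budgets $B_1,\dots,B_n$, and $m$ queries, where $m$ is known. A query is a finite menu of *options*, revealed on arrival, one of which is to show nothing. An option specifies a click probability $p_i$ and a price $u_i\in[0,B_i]$ for each bidder $i$. The algorithm selects an option. Each bidder $i$ is then clicked independently with probability $p_i$, and is charged $u_i$ if clicked. The clicks are observed at once. The revenue from bidder $i$ is the minimum of $B_i$ and its total charge.
>
> An adversary fixes the queries, which then arrive in uniformly random order.

With one slot, each option shows one bidder. If moreover all nonzero probabilities equal 1, this is the problem of [7]. If instead all prices and budgets equal 1, it is online matching with stochastic rewards [15]. An option may also be a slate of ads with generalized second prices, provided that the prices do not depend on the remaining budgets.

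A *policy* for a sequence $J$ of queries knows $J$ in advance and serves it in order. It may adapt to past clicks but does not know future ones. Let $\mathrm{opt}(J)$ be the largest expected revenue of a policy for $J$. This is the clairvoyant benchmark of Goyal and Udwani [11], called the stochastic benchmark in [12]. When all probabilities are 0 or 1, it is the usual offline optimum.

### 1.1 Our Results and Techniques

Let OPT be the expectation of $\mathrm{opt}(J)$ over the arrivals, and let ALG be the expected revenue of the online algorithm. Define

$$\eta=\sup\sum_i \frac{p_iu_i}{B_i},\qquad b_{\max}=\sup\sum_i p_iu_i,$$

with suprema over all options of all queries that can occur. Thus $\eta$ is small if prices are small *or* clicks are rare. Throughout, $0<\epsilon\le 1/2$, and $c>0$ is a sufficiently small absolute constant.

**THEOREM 1.** *There is an online algorithm with $\mathrm{ALG}\ge(1-\epsilon)\mathrm{OPT}$ on all randomly ordered inputs satisfying*

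$$\eta\le \frac{c\,\epsilon^8}{\ln(nm/\epsilon)}.\tag{1}$$

*More generally, suppose that an offline procedure returns, for any sequence $V$ of queries from the input (repetitions allowed), a policy earning at least $\nu\cdot\mathrm{opt}(V)$. Then under (1) there is an online algorithm with $\mathrm{ALG}\ge(\nu-\epsilon)\mathrm{OPT}$. It calls the procedure at most once, simulates the resulting policy once, and otherwise uses polynomially many arithmetic and sampling operations.*

There is no assumption on the size of OPT, on the number of clicks that a budget buys, or on the ratios between budgets. In particular, consider random-order matching with stochastic rewards, with arbitrary vertex weights and unequal probabilities at most $p$. Its optimal ratio against OPT tends to 1 as $p\ln(2nm)\to0$. Conditioning on the multiset of queries gives Theorem 1 for unknown i.i.d. arrivals as well.

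Each feature of the setting is needed for a ratio near 1.

- Some bound on $\eta$ is needed. Random-order matching has $\eta=1$ and admits no ratio above $5/6$ [10].
- Random order is needed [16], and so is knowledge of $m$ [7]. Both lower bounds already hold for small pay-per-impression bids.
- The benchmark cannot be the linear program in the expected bids. With one bidder, unit budget and price, and $1/p$ queries of probability $p$, that program has value 1, while OPT tends to $1-1/e$.
- The benchmark cannot reorder the queries. Take two bidders with unit budgets and prices, and $1/p$ queries of each of three kinds: for bidder 1, for bidder 2, and for either. Declare each query *live* with probability $p$, meaning that any ad shown on it is clicked. Serving the third kind last always yields a maximum matching of the live queries. But with constant probability there are exactly two live queries, and only the first is of the third kind. A policy that follows the random order then makes the wrong choice with probability $1/2-o(1)$ as $p\to 0$.

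The same method handles traffic that varies over the day, given the log of one earlier day.

**THEOREM 2.** *Suppose instead that the $t$-th query is drawn independently from an unknown distribution $\mu_t$, and that one independent sample from each $\mu_t$ is given in advance. If $\eta\le c\epsilon^7/\ln(nm/\epsilon)$, there is an online algorithm with $\mathrm{ALG}\ge(1-\epsilon)\mathrm{OPT}-\epsilon b_{\max}$.*

Section 4 treats arbitrary monotone Lipschitz objectives, with an additive error (Theorem 10). It also shows that the first assertion of Theorem 1 cannot be achieved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 11).

We never apply a learned policy to a new query. We repeat the training queries to form an artificial day, and run an offline policy on that day in simulation. The real queries are used to *supply the simulation with its click outcomes*. Three ideas make this work.

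- For each bidder and price range we keep a short queue of real click outcomes, which the simulation consumes. The simulation has exactly the right distribution, and yet it exhausts nearly the same budgets as the real system.
- Real queries are allocated by discounted bids, with discounts proportional to the queue lengths. We bound the generalization error by counting *trajectories of discounts*. Their description length is controlled by the money spent, however complicated the policy is.
- We decompose the value of a query by price scale. The many changes in the discounts of cheap bidders are then charged only at cheap prices.

### 1.2 Other Related Work

The approach of [7] has been extended to general packing programs with large capacities [1, 14]. For deterministic payments, those papers need weaker conditions than (1). Ghuge, Singla and Wang [9] obtained a ratio of $1-\epsilon$ from a single sample, again for large budgets; see also [8]. These results compete with a linear program, which is impossible here.

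Mehta and Panigrahi [15] introduced matching with stochastic rewards. In adversarial order, against our benchmark, the known ratios include $1-1/e$ for decomposable probabilities [11] and $0.611$ for vanishing probabilities [12]. No algorithm beats $1-1/e$, even for equal vanishing probabilities [2]. Random-order and i.i.d. versions are studied in [5, 20]. Udwani [19, 20] gives reductions that transfer constant guarantees from deterministic to stochastic rewards. Several of these results allow large probabilities and stronger benchmarks. We know of no earlier guarantee approaching 1 when budgets buy only a few clicks.

Some of our tools are borrowed. Viewing rare clicks as a Poisson process in the accumulated click probability goes back to [15]. Choosing weights from queue lengths, with a quadratic potential, is the method of Tassiulas and Ephremides [17]. Joulani, György and Szepesvári [13] feed a black-box bandit algorithm from queues of stored outcomes, in order to handle delays. Our counting argument is a form of Occam's razor [4]. Teng and Yang [18] proved hardness of approximating the online optimum of unweighted i.i.d. matching, and Theorem 11 is a counterpart of their result in our model.

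## 2. ALGORITHM

From here through the proof of Theorem 10, we assume that $1/\epsilon\ge50$ is an integer, and we allow errors of $O(\epsilon)$. Rescaling $\epsilon$ and $c$ gives the stated bounds. Put $\rho=2\eta/\epsilon^2$. Our hypotheses always imply $\rho\le\epsilon^3/2$.

**Types and loads.** Consider an option in which bidder $i$ has probability $p$ and price $u$. We assign this entry a *type* $a$, which belongs to bidder $i$ and has a *value* $d_a$. We also assign it a *load*.

- If $u\le\epsilon^2B_i$, the entry has the *small type* of bidder $i$. The value is $d_a=\epsilon^2B_i$, and the load is $pu/d_a$.
- Otherwise, let $k\ge0$ satisfy $(1-\epsilon)^{k+1}B_i<u\le(1-\epsilon)^kB_i$. The entry has the *large type* $(i,k)$. The value is $d_a=(1-\epsilon)^kB_i$, and the load is $-\ln(1-p)$.

Let $\mathcal A$ be the set of types, so that $|\mathcal A|\le n/\epsilon^2$. Write $\ell_a(o)$ for the load of type $a$ in option $o$, which is zero if there is no such entry. A large entry has $p\le pu/(\epsilon^2B_i)\le\epsilon$, and its load lies between $p$ and $p/(1-p)$. Hence every entry and every option satisfy

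$$(1-2\epsilon)\,d_a\ell_a(o)\le pu\le d_a\ell_a(o),\qquad \sum_a\ell_a(o)\le\rho.\tag{2}$$

For a query $q$ and discounts $\alpha\in[0,1]^{\mathcal A}$, the best discounted value is

$$h(q,\alpha)=\max_{o\in q}\sum_a(1-\alpha_a)\,d_a\ell_a(o).$$

**Tapes.** A *tape* of length $\ell$ is a rate-one Poisson process on an interval of length $\ell$. If $\ell$ is the load of a large entry, the tape contains a point with probability exactly $p$. Each large type has a first-in first-out queue of tape, with two operations.

- To *record* a real impression of load $\ell$, sample a tape of length $\ell$, conditioned to be nonempty if the ad was clicked and empty otherwise. Append it to the queue.
- To *replay* a simulated impression of load $\ell$, remove length $\ell$ from the front of the queue. If the queue is too short, make up the difference with fresh tape. Report a click if the tape so obtained contains a point.

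Let $Q_a$ be the length of the queue of type $a$. For a small type we keep only the number $Q_a$, with no tape.

The next procedure serves a real sequence $J_1,\dots,J_T$ online. In parallel it simulates a policy $\Pi$ on a known sequence $V_1,\dots,V_T$.

**Algorithm 2.1: EMULATE$(V,\Pi)$**

Set all $Q_a=\alpha_a=0$. For $t=1,\dots,T$:

1. Serve $J_t$ with an option $o$ attaining $h(J_t,\alpha)$. Its entries with $\alpha_a<1$ are *counted*. Let $x_{at}$ be the counted load of type $a$. Record the counted large entries.
2. Let $\Pi$ choose an option for $V_t$. Its entries are *counted* for those bidders whose simulated budgets are not yet exhausted. Let $y_{at}$ be the counted load of type $a$. Replay the counted large entries, and decide all other simulated clicks by fresh coins.
3. Set $Q_a\leftarrow(Q_a+x_{at}-y_{at})_+$ for each $a$.
4. For each $a$: if $Q_a\ge\epsilon^2(\alpha_a+\epsilon)$, increase $\alpha_a$ by $\epsilon$; if $Q_a\le\epsilon^2(\alpha_a-\epsilon)$, decrease $\alpha_a$ by $\epsilon$.

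Here $z_+=\max\{z,0\}$. The online algorithm obtains $V$ from a training phase.

**Algorithm 2.2: LEARN-AND-EMULATE$(\epsilon)$**

1. If $m<1/\epsilon$, serve every query with the option of largest expected charge, and stop.
2. Observe the first $s=\lceil\epsilon m\rceil$ queries, showing nothing.
3. Repeat these queries cyclically to form a sequence $V$ of length $T=m-s$.
4. Compute an offline policy $\Pi$ for $V$, and run EMULATE$(V,\Pi)$ on the remaining queries.

## 3. COMPETITIVE ANALYSIS

We show that EMULATE earns nearly as much as the policy it simulates. There are three steps.

- The real system loses little more to budget overflow than the simulation does (Lemma 4).
- The real system generates nearly as much load, measured in money, as the simulation consumes (Lemmas 5 and 7).
- The resulting comparison (Lemma 8) can be used in both directions. One direction shows that a good policy for $V$ exists, and the other shows that we can follow it.

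Let $x_a=\sum_tx_{at}$ and $y_a=\sum_ty_{at}$. Summing over the types of bidder $i$, put

$$L_i=\sum_a d_ax_a,\qquad L_i'=\sum_a d_ay_a,$$

and let $L=\sum_iL_i$ and $L'=\sum_iL'_i$. Let $X_i$ and $Y_i$ be the total charges to bidder $i$ from counted real and counted simulated entries. The real revenue $R$ and the simulated revenue $R'$ satisfy

$$R\ge\sum_i\min\{X_i,B_i\},\qquad R'=\sum_i\min\{Y_i,B_i\}.$$

Let $\alpha_t=(\alpha_{at})_a$ denote the discounts at the start of round $t$.

**LEMMA 3.**

*(a) At the start and end of every round, $\alpha_a\in[0,1]$, $|Q_a-\epsilon^2\alpha_a|<\epsilon^3$ and $Q_a\le2\epsilon^2$.*

*(b) The number $N_a$ of changes of $\alpha_a$ is at most $2(x_a+y_a)/\epsilon^3$.*

*(c) Given $J$ and $V$, the simulation is distributed as a true run of $\Pi$ on $V$. Given also the entire simulation, including all tape that it read, the tapes left in the queues are independent rate-one Poisson processes of lengths $Q_a$.*

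**Proof:** In one round $Q_a$ moves by at most $\rho\le\epsilon^3/2$. So a single adjustment restores $|Q_a-\epsilon^2\alpha_a|<\epsilon^3$, and just after an adjustment this difference is at most $\rho$. Load is added only when $\alpha_a\le1-\epsilon$, in which case $Q_a<\epsilon^2$. Hence $0\le Q_a<\epsilon^2+\rho$ always, and $\alpha_a$ cannot leave $[0,1]$. This proves (a).

Before the first change of $\alpha_a$, and between any two changes, $Q_a$ moves by at least $\epsilon^3-\rho\ge\epsilon^3/2$. Its total movement is at most $x_a+y_a$. This proves (b).

For (c), let the *visible history* consist of $J$, $V$, the coins used by the simulation, and the tape read so far. It determines all options, loads and queue lengths. We claim that, given the visible history, the unread tapes are independent Poisson processes.

Recording preserves the claim. A real click has probability $1-e^{-\ell}$, so after averaging over the click, which is not visible, the appended piece is a fresh Poisson process. Replaying also preserves the claim. It reads a prefix whose length is determined by the visible history, and that prefix is independent of the remainder.

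Each replay therefore sees a fresh tape of the right length, and different bidders use different queues. So the simulated clicks have the right joint distribution. □

By (2) and Lemma 3(c),

$$(1-2\epsilon)\,\mathbf EL_i\le\mathbf EX_i\le\mathbf EL_i,\qquad(1-2\epsilon)\,\mathbf EL'_i\le\mathbf EY_i\le\mathbf EL'_i.\tag{3}$$

Simulated charges stop being counted once the budget is reached, so $Y_i\le2B_i$. Thus $Y_i\le2\min\{Y_i,B_i\}$, and

$$\mathbf EL'\le3\,\mathbf ER'.\tag{4}$$

The next lemma is where the tapes matter. Its error is proportional to spending rather than to the budget, so bidders who are rarely shown contribute little error.

**LEMMA 4.** *For every bidder $i$,*
$$\mathbf E(X_i-B_i)_+\le\mathbf E(Y_i-B_i)_++12\epsilon\,\mathbf E(L_i+L'_i).$$

**Proof:** We write $X,Y,B$ for $X_i,Y_i,B_i$, and consider only the types of bidder $i$. Denote the small type by $0$. Split the charges as $X=X^0+X^1$ and $Y=Y^0+Y^1$, from small and large entries respectively.

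Give each point on a tape of type $a$ the value $d_a$. Let $P$ be the total value of the points read by the simulation, and $G$ the total value of the points left unread. Each counted large real click creates a point whose value is at least its price, so $X^1\le P+G$. Also $P\ge Y^1$, and $\mathbf E(P-Y^1)\le2\epsilon\,\mathbf EL'_i$ by (2). With $\Delta=(X^0-Y^0)_+$, we have

$$X\le Y+G+\Delta+(P-Y^1).\tag{5}$$

*The small charges.* The differences $X^0-d_0x_0$ and $Y^0-d_0y_0$ are sums of martingale differences. Small prices are at most $d_0$, so the second moments are at most $d_0^2\,\mathbf Ex_0$ and $d_0^2\,\mathbf Ey_0$. At the end, $x_0-y_0\le Q_0\le\min\{1,x_0\}$. Hence

$$\mathbf E\Delta^2\le3d_0^2\,\mathbf E(2x_0+y_0)\le6\epsilon^2B\,\mathbf E(L_i+L'_i).\tag{6}$$

For every $W\ge0$,

$$(W+\Delta-B)_+\le(W-B)_++2\epsilon W+\frac{\Delta^2}{\epsilon B}.\tag{7}$$

If $W\ge B/2$, this follows from $\Delta\le\epsilon B+\Delta^2/(\epsilon B)$. If $W<B/2$, the left side is at most $(\Delta-B/2)_+\le\Delta^2/(2B)$.

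*The unread points.* For $z_1,\dots,z_r\in[0,B]$,

$$\Big(\sum_jz_j-B\Big)_+\le\frac1B\sum_{j<k}z_jz_k.\tag{8}$$

This is Bonferroni's inequality for independent events of probabilities $z_j/B$. Let $g_1,g_2,\dots$ be the values of the unread points. Then

$$(Y+G-B)_+\le(Y-B)_++\frac1B\Big(YG+\sum_{j<k}g_jg_k\Big).$$

For $Y\le B$ this is (8). For $Y>B$ it follows from $G\le YG/B$.

Now condition on the visible history, which determines $Y$. By Lemma 3(c), $G$ has conditional mean $\gamma=\sum_{a\text{ large}}d_aQ_a$, and $\sum_{j<k}g_jg_k$ has conditional mean $\gamma^2/2$. The large values $d_a$ sum to at most $B/\epsilon$, so $\gamma\le2\epsilon B$. Also $\gamma\le L_i$. Therefore

$$\mathbf E(Y+G-B)_+\le\mathbf E(Y-B)_++2\epsilon\,\mathbf EY+\epsilon\,\mathbf EL_i.$$

Finally apply (5), then (7) with $W=Y+G$, and then (6). Since $\mathbf EY\le\mathbf EL'_i$ and $\mathbf EG\le\mathbf EL_i$, the errors add up to at most $12\epsilon\,\mathbf E(L_i+L'_i)$. □

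It remains to compare $L$ with $L'$. Define

$$H=\sum_th(J_t,\alpha_t),\qquad H'=\sum_th(V_t,\alpha_t).$$

**LEMMA 5.** *In every run, $H\le L$ and $L-L'\ge H-H'-2\epsilon(L+L')$.*

**Proof:** The real option attains the maximum in $h$, and its uncounted entries have $1-\alpha_{at}=0$. Thus

$$H=\sum_{a,t}(1-\alpha_{at})d_ax_{at}\le L,\qquad H'\ge\sum_{a,t}(1-\alpha_{at})d_ay_{at}.$$

Let $Q_{at}$ be the queue length at the start of round $t$. In that round $Q_a^2$ increases by at most $2Q_{at}(x_{at}-y_{at})+\rho(x_{at}+y_{at})$. These increases have a nonnegative sum. Using $|Q_{at}-\epsilon^2\alpha_{at}|<\epsilon^3$, we get

$$\sum_t\alpha_{at}(x_{at}-y_{at})\ge-\frac{\epsilon^3+\rho/2}{\epsilon^2}(x_a+y_a)\ge-2\epsilon(x_a+y_a).$$

Multiply by $d_a$, sum over $a$, and combine with the first display. □

If $J_t$ and $V_t$ had the same distribution and $\alpha_t$ were independent of both, then $H$ and $H'$ would have equal means. But $\Pi$ knows all of $V$, and it can steer the discounts according to the queries to come. We therefore need a bound that is uniform over trajectories. It uses only the following property of the sequences.

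**DEFINITION 6.** *For $K\ge1$, a random sequence $J_1,\dots,J_T$ is $K$-mixed if, for all bounded nonnegative functions $g_t$,*
$$\mathbf E\prod_tg_t(J_t)\le\prod_t\big(\mathbf E\,g_t(J_t)^K\big)^{1/K}.$$

Independent sequences are 1-mixed, and the property is preserved when $K$ increases. In the next two lemmas, $J$ and $V$ are $K$-mixed, and $J_t$ and $V_t$ have the same distribution for each $t$. The two sequences need not be independent of each other. We also assume, for a sufficiently small absolute constant $c_0$, that

$$\eta\le\frac{c_0\,\epsilon^7}{K\ln(nTK/\epsilon)}.\tag{9}$$

**LEMMA 7.** *Under these assumptions,*
$$(1-\epsilon)\,\mathbf EH'\le(1+\epsilon)\,\mathbf EH+\epsilon\,\mathbf E(L+L')+\epsilon b_{\max}.$$

**Proof:** *Fixed functions.* Let $g_1,\dots,g_T$ be fixed functions of a query with values in $[0,b]$. Put

$$S=\sum_tg_t(J_t),\qquad S'=\sum_tg_t(V_t),\qquad \bar S=\mathbf ES=\mathbf ES',\qquad\lambda=\frac{\epsilon}{Kb}.$$

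For $z\in[0,1]$ we have $e^{\pm\epsilon z}\le1+(\pm\epsilon+\epsilon^2)z$. Applying Definition 6 to the functions $e^{\pm\lambda g_t}$ gives

$$\mathbf E\,e^{\lambda(S'-(1+\epsilon)\bar S)}\le1,\qquad\mathbf E\,e^{\lambda((1-\epsilon)\bar S-S)}\le1.$$

Average the two exponents with weights $(1-\epsilon)/2$ and $(1+\epsilon)/2$. The term $\bar S$ cancels. By convexity, $D=(1-\epsilon)S'-(1+\epsilon)S$ satisfies

$$\mathbf E\,e^{\lambda D/2}\le1.\tag{10}$$

*Scales.* Say that type $a$ has *scale* $k\in\mathbb Z$ if $2^{k-1}<d_a\le2^k$. Let $h_{\ge k}$ be defined like $h$, with the sum restricted to types of scale at least $k$. Put $h_k=h_{\ge k}-h_{\ge k+1}$. Then $h=\sum_kh_k$, where we sum over the at most $|\mathcal A|$ scales that contain a type. The function $h_k$ depends only on the discounts of scale at least $k$. By (2),

$$0\le h_k\le b_k:=\min\{2^k\rho,\ 2b_{\max}\}.$$

*Counting trajectories.* Fix $k$. A trajectory $\sigma$ of the discounts of scale at least $k$ is determined by its set of changes. Each change is a triple (type, round, direction), and there are at most $M=2|\mathcal A|T$ such triples. Let $|\sigma|$ be the number of changes, and set

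$$\theta=\frac{\epsilon^2}{16K|\mathcal A|^2T},\qquad \pi(\sigma)=\theta^{|\sigma|}(1-\theta)^{M-|\sigma|}.$$

Then $\sum_\sigma\pi(\sigma)\le1$, and $\ln(1/\pi(\sigma))\le|\sigma|\ln(1/\theta)+2\theta M$.

For a fixed $\sigma$, let $D_\sigma$ be the quantity $D$ for the functions $g_t=h_k(\cdot,\sigma_t)$, with $b=b_k$. Let $\sigma^*$ be the trajectory that actually occurs. However $\sigma^*$ depends on the queries, we have

$$\frac\lambda2D_{\sigma^*}\le\ln\frac1{\pi(\sigma^*)}+\ln\sum_\sigma\pi(\sigma)e^{\lambda D_\sigma/2}.$$

By Jensen's inequality and (10), the last term has expectation at most zero. Writing $N_{\ge k}=|\sigma^*|$, we obtain

$$\mathbf ED_{\sigma^*}\le\frac{2Kb_k}{\epsilon}\Big(\ln(1/\theta)\,\mathbf EN_{\ge k}+2\theta M\Big).\tag{11}$$

*Summing over scales.* The left sides of (11) add up to $(1-\epsilon)\mathbf EH'-(1+\epsilon)\mathbf EH$. Since $b_k\le2b_{\max}$, the terms containing $2\theta M$ add up to at most $\epsilon b_{\max}$.

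For the other terms, note that a change of $\alpha_a$ is counted only at the scale of $a$ and below. Summing a geometric series and using Lemma 3(b),

$$\sum_kb_kN_{\ge k}\le4\rho\sum_ad_aN_a\le\frac{8\rho}{\epsilon^3}(L+L').$$

These terms thus contribute at most $32K\eta\ln(1/\theta)\,\epsilon^{-6}\,\mathbf E(L+L')$. As $\ln(1/\theta)=O(\ln(nTK/\epsilon))$, condition (9) bounds this by $\epsilon\,\mathbf E(L+L')$. □

We can now prove the main lemma.

**LEMMA 8.** *Under the same assumptions, for every choice of the policy $\Pi$ as a function of $V$,*
$$\mathbf ER\ge(1-200\epsilon)\,\mathbf ER'-2\epsilon b_{\max}.$$

**Proof:** Lemma 7 and $H\le L$ give $\mathbf E(H'-H)\le6\epsilon\,\mathbf E(L+L')+2\epsilon b_{\max}$. So by Lemma 5,

$$\mathbf E(L-L')\ge-8\epsilon\,\mathbf E(L+L')-2\epsilon b_{\max}.\tag{12}$$

Since $\min\{z,B\}=z-(z-B)_+$, Lemma 4 and (3) give

$$\mathbf E(R-R')\ge\mathbf E(L-L')-14\epsilon\,\mathbf E(L+L').$$

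If $\mathbf EL\ge2\,\mathbf EL'$, the right side is nonnegative, because $14\epsilon\le1/3$. Otherwise $\mathbf E(L+L')\le9\,\mathbf ER'$ by (4). Then (12) yields $\mathbf E(R-R')\ge-198\epsilon\,\mathbf ER'-2\epsilon b_{\max}$. □

**LEMMA 9.** *Suppose $m\ge1/\epsilon$. In Algorithm 2.2, let $J$ be the sequence of the last $T$ queries. Then $J$ and $V$ are both $(2/\epsilon)$-mixed, each $J_t$ and each $V_t$ is uniform on the $m$ queries, and $\mathbf E\,\mathrm{opt}(J)\ge(1-2\epsilon)\mathrm{OPT}$.*

**Proof:** Uniformity is immediate. Carlen, Lieb and Loss [6] proved that the permanent of an $m\times m$ matrix is at most $m!/m^{m/2}$ times the product of the Euclidean norms of its columns. Applied to the matrix whose columns are the functions $g_t$, this says that a uniformly random ordering is 2-mixed. Taking some $g_t$ equal to 1 shows that $J$ and the training sequence are also 2-mixed.

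Each training position occurs at most $1/\epsilon$ times in $V$. Group the factors of $\prod_tg_t(V_t)$ by training position, and apply the 2-mixed property. By Hölder's inequality, the $L^2$ norm of each group is at most the product of the $L^{2/\epsilon}$ norms of its factors. So $V$ is $(2/\epsilon)$-mixed.

For the last claim, take a random ordering of all $m$ queries, and delete a uniformly random set of $s$ positions. What remains is distributed as $J$. Serve it by running the optimal policy for the full ordering, with the clicks at deleted positions simulated by coins. In the full run, credit each position with the increase in revenue that it causes. The revenue from the retained positions is at least their total credit. Each position is retained with probability $1-s/m\ge1-2\epsilon$, independently of the full run. □

**Proof of Theorem 1:** First suppose $m<1/\epsilon$. Let $Z_i$ be the total charge to bidder $i$. The algorithm maximizes each query's expected charge, so $\sum_i\mathbf EZ_i\ge\mathrm{OPT}$. The charges of different queries are independent, so (8) gives

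$$\mathbf E(Z_i-B_i)_+\le\frac{(\mathbf EZ_i)^2}{2B_i}\le m\eta\,\mathbf EZ_i\le\epsilon\,\mathbf EZ_i.$$

Hence $\mathrm{ALG}\ge(1-\epsilon)\mathrm{OPT}$.

Now suppose $m\ge1/\epsilon$. Condition (1) implies (9) with $K=2/\epsilon$. Also $b_{\max}\le\mathrm{OPT}$, since a policy may serve just one query.

For the analysis only, run EMULATE with the roles reversed: it serves $V$ while simulating an optimal policy for $J$. Given $J$ and $V$, this is a randomized policy for $V$, so its expected revenue is at most $\mathrm{opt}(V)$. Lemmas 8 and 9 give

$$\mathbf E\,\mathrm{opt}(V)\ge(1-O(\epsilon))\,\mathrm{OPT}.$$

In the actual run, $\mathbf ER'\ge\nu\,\mathbf E\,\mathrm{opt}(V)$ by Lemma 3(c). A second application of Lemma 8 gives $\mathrm{ALG}\ge(\nu-O(\epsilon))\mathrm{OPT}$.

The bookkeeping in EMULATE is polynomial. An optimal policy can be found by backward induction over click histories, which gives $\nu=1$. □

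**Proof of Theorem 2:** Let $V$ be the sample, and run EMULATE on all $m$ real queries with an optimal policy for $V$. The two sequences are 1-mixed and identically distributed. Hence $\mathbf ER'=\mathrm{OPT}$, and Lemma 8 applies with $K=1$. □

## 4. OTHER OBJECTIVES AND RUNNING TIME

### 4.1 Other objectives

EMULATE nearly reproduces the simulated spending bidder by bidder. It can therefore follow a policy designed for a different goal.

Let $F$ be a function of the vector of revenues collected from the $n$ bidders. Let $\mathrm{OPT}_F$ be defined like OPT, with $F$ in place of total revenue. Examples are the total spending of the half of the bidders who spend least, and the minimum spending among several groups of bidders. We do not need $F$ to be concave or separable.

**THEOREM 10.** *Let $F$ be a known function that is nondecreasing and 1-Lipschitz in the $\ell_1$ norm. On randomly ordered inputs satisfying (1), there is an online algorithm whose expected objective is at least $\mathrm{OPT}_F-\epsilon\sum_iB_i$.*

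**Proof:** Let $\bar B=\sum_iB_i$. If $m<1/\epsilon$, every policy spends at most $m\eta\bar B\le\epsilon\bar B$ in expectation, so any algorithm will do. Otherwise run Algorithm 2.2 with a policy that is optimal for $F$.

Consider any run of EMULATE covered by Lemma 8. The real objective is at least the simulated one minus

$$\sum_i(Y_i-X_i)_+=\sum_i(Y_i-X_i)+\sum_i(X_i-Y_i)_+.$$

We have $b_{\max}\le\bar B$, and $\mathbf EL'\le3\bar B$ by (4). Moreover $L\le L'+\sum_ad_aQ_a\le L'+3\epsilon\bar B$. So the first sum on the right has expectation at most $O(\epsilon\bar B)$, by (3) and (12).

For the second sum, use (5), the bound $\mathbf EG\le2\epsilon B_i$, the inequality $\Delta\le\epsilon B_i+\Delta^2/(\epsilon B_i)$, and (6). They give

$$\mathbf E(X_i-Y_i)_+\le3\epsilon B_i+8\epsilon\,\mathbf E(L_i+L_i').$$

Thus an emulation loses $O(\epsilon\bar B)$ in expected objective.

The deletion in Lemma 9 lowers the revenue vector by at most $2\epsilon\bar B$ in expected $\ell_1$ norm, and so lowers the expected objective by at most that much. Applying the emulation in both directions, as in Theorem 1, completes the proof. □

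### 4.2 The offline problem is hard

In [7], the training phase solves a linear program. With clicks, no efficient substitute should be expected.

**THEOREM 11.** *There is an $\epsilon_0>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm is $(1-\epsilon_0)$-competitive in random order. This holds even with one slot, unit prices and budgets, $m=O(n^3)$, and all nonzero probabilities equal to some $p\le n^{-2}$.*

**Proof:** There is a constant $g\in(0,1)$ for which the following is NP-hard [3]. Given an $n$-vertex graph of maximum degree 3 and an integer $k\le n$, decide whether its independence number is at least $k$ or at most $k-gn$.

Fix a constant $\beta\le g^2/200$ with $1/\beta$ an integer, and put $p=\beta/n^2$. The bidders are the vertices. There are $k/p$ *universal* queries, each of which may show any bidder. For each edge there are $\beta/p$ queries, each of which may show either endpoint.

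Declare each query live with probability $p$, as in Section 1.1. The *loss* of a policy is the number of live queries that earn nothing. Expected revenue plus expected loss equals the expected number of live queries, which is a known quantity at most $3n$.

Suppose there is an independent set $I$ of size $k$. Give universal queries to unexhausted members of $I$, and give the queries of each edge to a fixed endpoint outside $I$. The expected loss on universal queries is at most $\sqrt k$. By (8), the expected loss at each vertex outside $I$ is at most $(3\beta)^2/2$. The total is at most $\beta g^2n/40+o(n)$.

Suppose instead that the independence number is at most $k-gn$. Consider any policy at the time when a $g/2$ fraction of the queries remains. With probability $1-o(1)$, by Chernoff bounds, at least $k-gn/2-o(n)$ live queries have arrived, and every edge has at least $\beta g/(4p)$ queries remaining. Let $U$ be the set of exhausted bidders at that time.

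- If $|U|<k-3gn/4$, the loss is already at least $gn/4-o(n)$.
- Otherwise $U$ spans at least $gn/4$ edges, since deleting one endpoint of each leaves an independent set. The remaining live queries of these edges are all lost, and their expected number is at least $\beta g^2n/16$.

So the expected loss is at least $\beta g^2n/16-o(n)$.

The two cases differ by $\Omega(n)$ in OPT. For small enough $\epsilon_0$, we can distinguish them by simulating a $(1-\epsilon_0)$-competitive algorithm polynomially many times and averaging its revenue. □

## 5. CONCLUSION AND OPEN PROBLEMS

The near-optimality found in [7] does not require large budgets. Against the best policy that serves the queries in order, it is enough that each impression be cheap in expectation, in the sense of (1). In that regime, advance knowledge of the queries is worth almost nothing, and the remaining difficulty is computational. Several questions are left open.

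- What is the right dependence on $\epsilon$ in (1)? We have not optimized the exponent, and we do not know whether the logarithmic factor is needed.
- What is the best offline factor $\nu$ achievable in polynomial time? By Theorem 1, any such factor carries over to random order under (1).
- Can the method handle prices that depend on remaining budgets, or clicks that are correlated across slots?
- What is possible when the click probabilities must also be learned?
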